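\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Batch}{\mathrm{Batch}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The deterministic complexity of systems of monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations a deterministic method needs to find a common
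$\eps$-solution of $m$ monotone inclusions $0\in A_i(x)+B_i(x)$ in $\RR^n$, when each
evaluation involves only one inclusion. With $L$ of order $\ln(1/\eps)$, a cutting plane
method needs $O(mnL)$ evaluations. We prove that this is optimal up to a factor $\ln n$
when $\min\{m,L\}\le n$, but that it is not optimal in general. A hybrid algorithm, which
combines forward-backward steps, separating halfspaces and Radon's theorem, needs only
$O(n^2(m+n^2L^2)\ln(2+nL))$ evaluations. A lower bound shows that its cost of about $n^2$
evaluations per inclusion cannot be improved beyond logarithmic factors. In fixed
dimension, $m^{1+o(1)}+O(n^2L)$ evaluations suffice, so the costs of the number of
inclusions and of the accuracy add instead of multiplying. The upper bounds require no
Lipschitz continuity. The lower bound already holds for convex feasibility with exact
projections.

\bigskip
\noindent{\bf Keywords:} Systems of inclusion problems, Maximal monotone operators,
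Forward-backward, Convex feasibility, Cutting planes, Oracle complexity

\noindent{\bf Mathematics Subject Classification (2020):} 47H05, 90C60, 90C25, 52A35.
\end{abstract}

\section{Introduction}

This paper is about the number of operator evaluations needed to solve a system of
monotone inclusions. Let $\II:=\{1,\dots,m\}$. For $i\in\II$, let $A_i:\RR^n\to\RR^n$ be
monotone and continuous, and let $B_i:\RR^n\to2^{\RR^n}$ be maximal monotone. The problem is:
\begin{equation}\label{problem}
\text{find } x^*\in\RR^n \text{ such that } 0\in A_i(x^*)+B_i(x^*)\text{ for all } i\in\II .
\end{equation}
We denote its solution set by $S_*$ and assume that $S_*$ meets the unit ball. A point $x$ is an
\emph{$\eps$-solution} if
\[
r_i(x):=\|x-(I+A_i+B_i)^{-1}(x)\|\le\eps\qquad\text{for all } i\in\II .
\]
A \emph{call} is one evaluation of one operator $A_i$, or of one resolvent
$(I+\beta B_i)^{-1}$ with $\beta>0$. Only calls are counted. When the $B_i$ are normal cones of
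closed convex sets $C_i$, problem \eqref{problem} is a system of variational inequalities
\cite{CGRS}. If moreover $A_i=0$, it is the convex feasibility problem \cite{BB}. Then a call is
a projection and $r_i(x)=\dist(x,C_i)$.

Our starting point is the method of D\'iaz Mill\'an \cite{DM}. It visits the inclusions one at a
time, and replaces the unknown solution set of each by a halfspace obtained from a single
forward-backward step. It converges without Lipschitz continuity. Economy of evaluations is its
motivation, but \cite{DM} gives no bound on their number. Feeding separating halfspaces
to a cutting plane method \cite{NY,NOR,LSW,JLSW} gives the bound $O(mnL)$, where $L$ is of order
$\ln(1/\eps)$ when the $A_i$ are H\"older continuous. There are $O(nL)$ cuts, and finding each may
take a sweep through the whole system. This is the best deterministic bound that we know of for
general $n$ and small $\eps$. We ask whether these repeated sweeps are necessary.

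Let $\mathcal Q$ be the least worst-case number of calls of a deterministic method. We prove
(Theorem~\ref{upper}) that
\[
\mathcal Q=O\big(n^2(m+n^2L^2)\ln(2+nL)\big),\qquad
\mathcal Q\le C_{n,\kappa}\,m^{1+\kappa}+O(n^2L)\quad\text{for every }\kappa>0 .
\]
For large $n$, $m\ge16$ and $\eps\le n^{-22}$, we also prove (Theorem~\ref{lower}) that
\[
\mathcal Q=\Omega\Big(\frac{n\,\min\{m,n,L\}\,\max\{m,L\}}{\ln n}\Big).
\]
Up to logarithmic factors in $n$ and $L$, this determines $\mathcal Q$ in three regimes:
\begin{center}
\begin{tabular}{l|l}
Regime & $\mathcal Q$\\ \hline
$\min\{m,L\}\le n$ & $mnL$\\
$L\ge n$ and $m\ge n^2L^2$ & $mn^2$\\
$m\ge n$ and $\eps\to0$ & $n^2L$
\end{tabular}
\end{center}
So in a large system each inclusion costs about $n$ calls per digit of accuracy for the first $n$
digits, and almost nothing for the remaining ones. The algorithm achieves this by never checking
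its output. Each inclusion is tested at only a few of the points generated, and the output is a
convex combination of the points that passed, for all inclusions simultaneously.

The closest earlier result concerns dimension one. Gao, Guibas, Kirkpatrick, Ramshaw and Saxe
\cite{GGKRS} showed that the maximum of $m$ numbers with $L$ bits can be found with $\Theta(m+L)$
unary tests. In higher dimension, Clarkson's algorithm \cite{Clarkson} avoids most sweeps by random
sampling, and we borrow its growing working set. Its derandomization \cite{CM}, like the
streaming methods for linear programming in \cite{LSZZZ}, uses explicit access to the constraints,
which we do not have. Remark~\ref{random} shows that this difference is real: with randomization,
$O(n)$ calls per inclusion suffice in a large system. Lower bounds for sums and maxima of convex
functions were proved in \cite{WS,CJJS} by distributing the links of a chain among the components.
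We also use such a chain. There, however, the dimension grows with the number of calls, whereas
here it is far smaller and must be reused. The work on finite-sum inclusions in \cite{CAD,Zhou}
concerns zeros of a sum rather than common zeros. Other borrowed tools are credited where they
appear.

\section{Preliminaries}

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B[x,\rho]$ for
a closed ball, $\conv$ for the convex hull, and $t^-:=\max\{-t,0\}$. For a nonempty closed convex
set $C$, $P_C$ is the projection and $\mathcal N_C$ the normal cone. Constants in $O(\cdot)$ and
$\Omega(\cdot)$ are absolute. The following results are known.

\begin{proposition}\label{resolvent}
Let $T$ be maximal monotone on $\RR^n$ and let $\beta>0$.
\begin{enumerate}
\item $(I+\beta T)^{-1}$ is single valued, everywhere defined and nonexpansive. It equals $P_C$ if
$T=\mathcal N_C$.
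\item $F:=I-(I+T)^{-1}$ satisfies $\|F(x)-F(y)\|^2\le\la F(x)-F(y),x-y\ra$ for all $x,y$.
\item If $A:\RR^n\to\RR^n$ is monotone and continuous, then $A+T$ is maximal monotone.
\end{enumerate}
\end{proposition}
\begin{proof} See Chapters 20, 23 and 25 of \cite{BC}. \end{proof}

\begin{proposition}\label{geometry}
\begin{enumerate}
\item (Radon) Any list of $n+2$ points of $\RR^n$ can be split into two sublists whose convex hulls meet.
\item (Helly) Finitely many convex sets in $\RR^n$ have a common point if every $n+1$ or fewer of them do.
\item (Gr\"unbaum) A halfspace whose boundary contains the centroid of a convex body contains at most a
fraction $1-1/e$ of its volume.
\item (Sign patterns) If $M\ge k\ge2$, then $M$ polynomials of degree at most $D$ on $\RR^k$ realize at most
$(50DM/k)^k$ sign vectors in $\{-,0,+\}^M$.
\end{enumerate}
\end{proposition}
\begin{proof} For (i), (ii) and (iv) see Sections 1.3 and 6.2 of \cite{Mat}. For (iii) see \cite{Gru}. \end{proof}

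\begin{proposition}\label{probability}
Let $\xi_1,\dots,\xi_N$ be Bernoulli variables of mean $q$, and let $s_1,\dots,s_N$ be uniform signs, all
independent.
\begin{enumerate}
\item For every bounded $\mathcal F\subset\RR^N$ and $\lambda>0$,
\[
\EE\exp\Big(\lambda\sup_{f\in\mathcal F}\Big|\sum_t(\xi_t-q)f_t^-\Big|\Big)\le
\EE\exp\Big(4\lambda\sup_{f\in\mathcal F}\Big|\sum_t s_t\xi_tf_t\Big|\Big).
\]
\item $\PP(\sum_t\xi_t\ge h)\le2^{-h}$ for every positive integer $h\ge2eqN$.
\item $\PP(\sum_ts_ta_t>N/4)\le e^{-N/32}$ for every $a\in[-1,1]^N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (i) is symmetrization followed by the contraction principle \cite[Theorem 4.12]{LT}, each of which costs a
factor $2$. Item (ii) follows from $\binom Nhq^h\le(eqN/h)^h$. Item (iii) is Hoeffding's inequality.
\end{proof}

\section{The Algorithm}

Fix $\eps\in(0,1]$ and put $\eta:=\eps^2/120$. Our assumptions are:
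\begin{enumerate}[leftmargin=0.6in,label=({\bf A\arabic*})]
\item Each $A_i:\RR^n\to\RR^n$ is monotone and continuous, and each $B_i$ is maximal monotone.
\item There is a point $x^*\in S_*\cap B[0,1]$.
\item A number $H\ge1$ is known such that $\|A_i(x)-A_i(y)\|\le\eta+H\|x-y\|$ for all $x,y\in B[0,5]$ and
$i\in\II$.
\end{enumerate}
The radius in (A2) is a normalization. A number $H$ as in (A3) always exists, by uniform continuity on
$B[0,5]$. We set
\[
L:=\ln(2H/\eps),\qquad \beta:=1/(4H).
\]
If the $A_i$ are H\"older continuous with exponent $\nu$ and constant $H_0$, we may take
$H=\max\{1,H_0^{1/\nu}\eta^{1-1/\nu}\}$. Then $L$ is of order $\ln(2/\eps)$, with constants depending on $\nu$ and $H_0$.

To \emph{test} an index $i$ at a point $x\in B[0,2]$ means to compute, with three calls,
\begin{equation}\label{test}
y:=(I+\beta B_i)^{-1}(x-\beta A_i(x)),\qquad g:=\frac{x-y}{\beta}+A_i(y)-A_i(x).
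\end{equation}
This is the step of Tseng \cite{Tseng}. We say that $i$ \emph{accepts} $x$ if $\|x-y\|\le4\beta\eta$, and that $i$
\emph{rejects} $x$ otherwise.

The following procedure finds a point accepted by a given set $S$ of indices. It uses a convex body $K$, initially
$B[0,2]$, and finite sets $X_1,\dots,X_m$, initially empty. These are kept from one use of the procedure to the
next.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf Procedure $\Batch(S)$}

\smallskip
{\bf Step 1:} Let $x$ be the centroid of $K$.

{\bf Step 2:} Test the indices of $S$ at $x$ in increasing order. At the first rejection, take $g$ from
\eqref{test}, replace $K$ by $K\cap\{u:\la g,u-x\ra\le0\}$, and go to Step 1.

{\bf Step 3:} If no index rejects, add $x$ to $X_i$ for every $i\in S$, and return $x$.
\end{minipage}}\end{center}

The algorithm applies this procedure to small sets of indices, according to a schedule fixed in advance.

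\begin{definition}\label{schedule}
Let $R_i\subseteq\{1,\dots,N\}$ for $i\in\II$, and put $S_t:=\{i\in\II:t\in R_i\}$. The family $(R_i)$ is an
\emph{$(N,h,E)$-schedule} if $|S_t|\le h$ for all $t$ and the following holds. For every $x_1,\dots,x_N\in\RR^n$
there is $z\in\conv\{x_1,\dots,x_N\}$ such that $z\in\conv\{x_t:t\in R_i\}$ for all but at most $E$ indices $i$.
\end{definition}

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm A.} Let $(R_i)_{i\in\II}$ be an $(N,h,E)$-schedule.

\smallskip
{\bf Step 0 (Initialization):} Put $W:=\emptyset$ and $k:=1$.

{\bf Step 1 (Batches):} For $t=1,\dots,N$, compute $x^k_t:=\Batch(S_t\cup W)$.

{\bf Step 2 (Merging):} Choose $z^k$ as in Definition~\ref{schedule} for $x_1^k,\dots,x_N^k$. Add to $W$ every $i$ with
$z^k\notin\conv\{x_t^k:t\in R_i\}$. If $k<n+2$, increase $k$ by one and go to Step 1.

{\bf Step 3 (Output):} Split $z^1,\dots,z^{n+2}$ as in Radon's theorem, and return a point $\bar x$ common to the two
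convex hulls.
\end{minipage}}\end{center}

The schedule depends only on $m$, $n$ and $N$. Steps 2 and 3 make no calls.

\section{Convergence Analysis}

We first analyze the test and the procedure. Then we show that good schedules exist, and finally we count the
calls.

\begin{lemma}\label{testlemma}
Let $x\in B[0,2]$, and let $y,g$ be given by \eqref{test}.
\begin{enumerate}
\item If $i$ accepts $x$, then $r_i(x)\le\eps^2/9$.
\item If $i$ rejects $x$, then $g\ne0$ and $B[x^*,\beta\eta]\subset\{u:\la g,u-x\ra\le0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By construction $g\in(A_i+B_i)(y)$. Since $x^*=(I+\beta B_i)^{-1}(x^*-\beta A_i(x^*))$, nonexpansiveness and (A3) give
$\|y-x^*\|\le\frac54\|x-x^*\|+\beta\eta\le4$. Hence $y\in B[0,5]$, and (A3) applies to $x$ and $y$.

(i) We have $\|g\|\le4\eta+\eta+\eta=6\eta$. The function $r_i$ is $1$-Lipschitz and $r_i(y+g)=\|g\|$. Thus
$r_i(x)\le2\|g\|+\|x-y\|\le13\eta\le\eps^2/9$.

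(ii) Now (A3) gives $\|A_i(y)-A_i(x)\|\le\|x-y\|/(2\beta)$. Therefore
$\la g,x-y\ra\ge\|x-y\|^2/(2\beta)>0$ and $\|g\|\le3\|x-y\|/(2\beta)$. Monotonicity gives $\la g,y-x^*\ra\ge0$, so
\[
\la g,x-x^*\ra\ge\la g,x-y\ra\ge\tfrac13\|g\|\,\|x-y\|\ge\beta\eta\|g\| .\qedhere
\]
\end{proof}

\begin{lemma}\label{hullsol}
If $\bar x\in\conv X_i$, then $r_i(\bar x)\le\eps$.
\end{lemma}
\begin{proof}
Write $\bar x=\sum_j\omega_jx_j$ as a convex combination of points of $X_i\subset B[0,2]$, and let
$F:=I-(I+A_i+B_i)^{-1}$. By Proposition~\ref{resolvent} and Lemma~\ref{testlemma}(i),
\[
\sum_j\omega_j\|F(\bar x)-F(x_j)\|^2\le\sum_j\omega_j\la F(\bar x)-F(x_j),\bar x-x_j\ra
=-\sum_j\omega_j\la F(x_j),\bar x-x_j\ra\le\frac{4\eps^2}9 .
\]
So $\|F(\bar x)-F(x_j)\|\le2\eps/3$ for some $j$, and $\|F(\bar x)\|\le2\eps/3+\eps^2/9\le\eps$.
\end{proof}

\begin{proposition}\label{batchcost}
The procedure is well defined. Any $U$ uses of it, on sets of size at most $b$, make at most $3b(U+22nL)$ calls
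in total.
\end{proposition}
\begin{proof}
By Lemma~\ref{testlemma}(ii), $K$ always contains $B[x^*,\beta\eta]$. Each rejection multiplies its volume by at most
$1-1/e$. Hence, over all uses together, there are at most $2.2\,n\ln(2/(\beta\eta))\le22nL$ rejections. Each execution of
Step 2 makes at most $3b$ calls, and ends with a rejection or with a return.
\end{proof}

We turn to schedules. The next lemma is a version of the reweighting theorem of Cohen, Lee, Musco, Musco, Peng
and Sidford \cite{CLMMPS}. We include a proof.

\begin{lemma}\label{reweight}
Let $p_1,\dots,p_N\in\RR^{n+1}$ and $\mu:=2(n+1)/N$. There are $w_1,\dots,w_N\ge0$, not all zero, such that the vectors
$v_t:=w_tp_t$ satisfy $v_tv_t^\top\preceq\mu\sum_jv_jv_j^\top$ for all $t$.
\end{lemma}
\begin{proof}
For $\delta>0$ put $M(u):=\delta I+\sum_te^{u_t}p_tp_t^\top$. The function $\ln\det M(u)-\mu\sum_tu_t$ is coercive on
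$(-\infty,0]^N$, so it has a minimizer $u$ there. At this point, $\tau_t:=e^{u_t}p_t^\top M(u)^{-1}p_t$ satisfies
$\tau_t\le\mu$, with equality if $u_t<0$. Since $\sum_t\tau_t\le n+1<N\mu$, some $u_t$ is zero. The inequality $\tau_t\le\mu$
means that $e^{u_t}p_tp_t^\top\preceq\mu M(u)$. Let $\delta\to0$ along a sequence for which every $e^{u_t/2}$ converges, and
call the limits $w_t$.
\end{proof}

The next lemma gives a point that lies in the convex hull of most samples of size $O(n\ln N)$. Applying the depth
bound of \cite{HLO} to a centerpoint would require samples of size of order $n^2$. The proof adapts the
$\ell_1$ sampling argument of Talagrand \cite{Tal} and of Cohen and Peng \cite{CP}.

\begin{lemma}\label{hull}
For any $x_1,\dots,x_N\in\RR^n$ there is $z\in\conv\{x_1,\dots,x_N\}$ with the following property. If $R$ contains each
$t\in\{1,\dots,N\}$ independently with probability $q$, then
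\[
\PP\big(z\notin\conv\{x_t:t\in R\}\big)\le2N\exp\Big(-\frac{qN}{512(n+1)}\Big).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{reweight} to $p_t:=(x_t,1)$, and put $z:=\sum_tw_tx_t/\sum_tw_t$. Let $\Pi$ be the orthogonal projector of
$\RR^N$ onto $\mathcal V:=\{(\la a,v_t\ra)_t:a\in\RR^{n+1}\}$. Every $f\in\mathcal V$ satisfies $f_t^2\le\mu\|f\|^2$, so
$\Pi_{tt}\le\mu$. Consequently
\begin{equation}\label{leverage}
|\Pi_{jt}|\le\mu,\qquad\sum_t\Pi_{jt}^2=\Pi_{jj}\le\mu .
\end{equation}
Let $\xi_t$ be the indicator of $t\in R$, and define
\[
\mathcal F:=\{f\in\mathcal V:\|f\|_1\le1\},\qquad Z:=\sup_{f\in\mathcal F}\Big|\sum_t(\xi_t-q)f_t^-\Big| .
\]
Suppose that $z\notin\conv\{x_t:t\in R\}$. Then $\sum_tv_t$ is not in the convex cone generated by the $v_t$ with $t\in R$. By
Farkas' lemma there is $f\in\mathcal V$ with $\|f\|_1=1$, $f_t\ge0$ on $R$, and $\sum_tf_t<0$. For this $f$ we have
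$\sum_tf_t^-\ge1/2$ and $\sum_t\xi_tf_t^-=0$. Hence $Z\ge q/2$.

For $f\in\mathcal F$, the identity $f=\Pi f$ gives $|\sum_ts_t\xi_tf_t|\le\max_j|\sum_t\Pi_{jt}s_t\xi_t|$. Take
$\lambda:=1/(64\mu)$. Using Proposition~\ref{probability}(i), \eqref{leverage}, and $\cosh u-1\le u^2$ for $|u|\le1$, we get
\[
\EE e^{\lambda Z}\le2\sum_j\prod_t\big(1+q(\cosh(4\lambda\Pi_{jt})-1)\big)\le2N\exp(16q\lambda^2\mu).
\]
By Markov's inequality, $\PP(Z\ge q/2)\le2N\exp(-q/(256\mu))$, which is the claim.
\end{proof}

In the algorithm, the points $x_t^k$ depend on the schedule. We therefore need one schedule that works for all
configurations. This is possible because there are few order types, as observed by Goodman and Pollack
\cite{GP}.

\begin{proposition}\label{existence}
For all $m,n\ge1$ and $N\ge2$ there is an $(N,h,E)$-schedule with
\[
b:=h+(n+1)E=O\Big(n\ln(nN)\Big(\frac mN+n^2N\Big)\Big).
\]
\end{proposition}
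\begin{proof}
Put $p:=1/(nN)$ and $q:=\min\{1,512(n+1)\ln(2nN^2)/N\}$. Draw $R_1,\dots,R_m$ independently, as in Lemma~\ref{hull}. The
probability in that lemma is then at most $p$; it is zero if $q=1$.

Append $n+1$ fixed affinely independent points to a configuration $(x_1,\dots,x_N,z)$. Call its \emph{type} the vector of
orientations of all $(n+1)$-tuples of these $N+n+2$ points. Orientations are signs of polynomials of degree at most $n$ in
$n(N+1)$ variables. By Proposition~\ref{geometry}(iv), the number $\Theta$ of types satisfies
$\ln\Theta=O(n^2N\ln(nN))$.

The type determines the family
\[
\mathcal R:=\{R\subseteq\{1,\dots,N\}:z\notin\conv\{x_t:t\in R\}\}.
\]
Indeed, by Carath\'eodory's theorem it suffices to consider affinely independent subsets of the $x_t$. Each of them
extends to an affine basis by means of the appended points. The barycentric coordinates of $z$ in this basis are
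ratios of the determinants whose signs the type records.

Call a type \emph{light} if $\PP(R_1\in\mathcal R)\le p$. Put
\[
E:=\lceil2epm+\log_2(4\Theta)\rceil,\qquad h:=\lceil2eqm+\log_2(4N)\rceil .
\]
By Proposition~\ref{probability}(ii) and a union bound, with probability at least $1/2$ two things hold: $|S_t|\le h$ for all
$t$, and for every light type at most $E$ of the sets $R_i$ belong to $\mathcal R$. Fix such an outcome. For every
$x_1,\dots,x_N$, Lemma~\ref{hull} provides a point $z$ for which the type is light. So $(R_i)$ is an $(N,h,E)$-schedule, and
the bound on $b$ follows from the values of $h$ and $E$.
\end{proof}

\begin{proposition}\label{radon}
Algorithm A uses $\Batch$ exactly $(n+2)N$ times, on sets of size at most $h+(n+1)E$, and returns a point of
$\bigcap_{i\in\II}\conv X_i$. The same holds if $\Batch(S)$ is replaced by any subroutine that only enlarges the sets $X_i$ and
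returns a point of $\bigcap_{i\in S}\conv X_i$.
\end{proposition}
\begin{proof}
Each execution of Step 2 adds at most $E$ indices to $W$, which gives the bound on the sizes.

Fix $i$. Suppose that $i\in W$ at the start of iteration $k$. Then all the points $x_t^k$ lie in $\conv X_i$, and so does $z^k$.
Suppose instead that $i\notin W$ at the end of iteration $k$. Then $z^k\in\conv\{x_t^k:t\in R_i\}\subseteq\conv X_i$. Thus
$z^k\in\conv X_i$ for every $k$, except possibly the iteration in which $i$ enters $W$. One of the two sublists in Step 3 omits
that iteration, so $\bar x\in\conv X_i$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{upper}
Under (A1)--(A3), an $\eps$-solution of \eqref{problem} can be found deterministically within each of the following
numbers of calls:
\begin{enumerate}
\item $O(mnL)$;
\item $O\big(n^2(m+n^2L^2)\ln(2+nL)\big)$;
\item $C_{n,\kappa}\,m^{1+\kappa}+O(n^2L)$ for any $\kappa>0$, where $C_{n,\kappa}$ depends only on $n$ and $\kappa$.
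\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{hullsol}, it suffices to find a point of $\bigcap_i\conv X_i$.

(i) Use $\Batch(\II)$. This is the classical center of gravity method.

(ii) Run Algorithm A with $N:=\max\{2,\lceil L\rceil\}$ and the schedule of Proposition~\ref{existence}. By Propositions
\ref{batchcost} and \ref{radon}, it makes at most $3b((n+2)N+22nL)=O(nLb)$ calls, which is the stated bound.

(iii) Let $U(m)$ be the least number of uses of $\Batch$, on sets of size at most $n+1$, that always suffices to find a point of
$\bigcap_{i\in S}\conv X_i$ when $|S|\le m$. Applying $\Batch$ to all subsets of size at most $n+1$ and using Helly's theorem shows
that $U(m)$ is bounded in terms of $m$ and $n$.

Now use Algorithm A recursively, as Proposition~\ref{radon} permits, with $N=\lceil\sqrt m\rceil$. This gives
\[
U(m)\le(n+2)\lceil\sqrt m\rceil\,U(b),\qquad b\le C_n\sqrt m\ln m .
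\]
There is $m_0=m_0(n,\kappa)$ such that $b<m$ and $(n+2)\lceil\sqrt m\rceil b^{1+\kappa}\le m^{1+\kappa}$ for all $m>m_0$. By induction,
$U(m)\le U(m_0)m^{1+\kappa}$ for all $m$. By Proposition~\ref{batchcost}, the number of calls is at most $3(n+1)(U(m)+22nL)$.
\end{proof}

\section{Optimality}

In this section $A_i=0$ and $B_i=\mathcal N_{C_i}$, where the $C_i\subset B[0,1]$ are polytopes with a common point. We may take
$H=1$, so that $L=\ln(2/\eps)$. The only informative calls are projections.

Given a deterministic method, we construct the polytopes while it runs. An adversary keeps finite sets $Y_i$, initially
empty, and a nonempty compact convex set $K\subseteq B[0,1]$, which it may shrink between calls. When asked for $P_{C_i}(x)$, it
answers with the projection $p$ of $x$ onto $\conv(Y_i\cup K)$. It then chooses $a\in K$ with $p\in\conv(Y_i\cup\{a\})$, and adds
$a$ to $Y_i$. We call $(i,a)$ a \emph{pick}. If the method stops early, the adversary may make further picks in $\II\times K$ by
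itself.

\begin{lemma}\label{consistent}
For every $x^*$ in the final set $K$, all the answers are correct for $C_i:=\conv(Y_i\cup\{x^*\})$.
\end{lemma}
\begin{proof}
The set $\conv(Y_i\cup K)$ never grows, and it always contains $C_i$. Each answer $p$ belongs to $C_i$ and is the nearest point to
$x$ in a set containing $C_i$. Hence $p=P_{C_i}(x)$.
\end{proof}

The main step is the following lemma. In dimension $d$ it forces $\Omega(d)$ picks per index on average. At the end, all these
picks are made useless by only $O(\ln d)$ affine equations, so almost all the dimensions can be used again. The determinant
potential in the proof is the one used in sequential regression \cite{LW}. The way in which later coordinates encode the time of
earlier points is inspired by Schulman's tree codes \cite{Sch}.

\begin{lemma}\label{stage}
There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $G$ be a finite set with $|G|\ge8$. An
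adversary keeps a shrinking box $K$, initially $[-1,1]^d$, while an opponent makes picks $(i,a)\in G\times K$. The adversary can
stop the game after a fixed number of picks, which is at least $2^{-14}d|G|$, and produce a point $z$, sets
$G''\subseteq G'\subseteq G$, and affine functions $g$ and $\ell_i$ $(i\in G'')$ such that:
\begin{enumerate}
\item $z+[-d^{-3},d^{-3}]^d\subseteq K$, \ $|G''|\le2\log_2d$, \ and $|G\setminus G'|\le|G|/(4d)$;
\item $g+\sum_{i\in G''}\ell_i=0$, all these functions vanish at $z$, $g$ is $1$-Lipschitz, and each $\ell_i$ is $d^3$-Lipschitz;
\item every pick $(i,a)$ satisfies $g(a)\ge1$ if $i\in G'$, and $\ell_i(a)\ge0$ if $i\in G''$.
\end{enumerate}
\end{lemma}
\begin{proof}
The game has $T:=\lfloor d/512\rfloor$ phases of $\lfloor|G|/8\rfloor$ picks each. The total number of picks is between
$2^{-14}d|G|$ and $2^{-12}d|G|$. Between phases, the adversary \emph{fixes} coordinates in increasing order. To fix coordinate $r$
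means to choose $z_r\in\{-\frac12,\frac12\}$ and to intersect $K$ with $\{x:|x_r-z_r|\le d^{-3}\}$.

\smallskip
\emph{Step 1: the strategy.}
For $(i,j)\in G^2$, let $\Phi_{ij}$ be the matrix with one column for each fixed coordinate, and with one row for each pick of $i$
followed by one row for each pick of $j$. The entry for pick $a$ and coordinate $r$ is $a_r-z_r$ if the pick was made before $r$ was
fixed, and is $0$ otherwise. Put
\[
M_{ij}:=d^{-6}I+\Phi_{ij}\Phi_{ij}^\top .
\]
Call the pair \emph{good} if $\one^\top M_{ij}^{-1}\one\le d^2$, where $\one$ is the vector of ones, and \emph{bad} otherwise. A pair
with no picks is good. After each phase, the adversary fixes coordinates until at most a fraction $1/64$ of the pairs are bad. We
show that the signs can be chosen so that at most $d/2$ coordinates are ever fixed in this way.

Let $D$ be the average over $G^2$ of $\ln\det(d^6M_{ij})$. Initially $D=0$. A new pick adds only zero rows, so it does not change
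$D$. By Hadamard's inequality, each row contributes at most $\ln(1+4d^7)\le8\ln d$ to $\ln\det(d^6M_{ij})$. The average number of rows
is at most $2^{-11}d$. Hence at all times
\begin{equation}\label{potential}
D\le\frac{d\ln d}{256}.
\end{equation}
Fixing coordinate $r$ appends to $\Phi_{ij}$ a column $\phi=\alpha-z_r\one$, where $\alpha$ does not depend on $z_r$. This increases
$\ln\det M_{ij}$ by $\ln(1+\phi^\top M_{ij}^{-1}\phi)\ge0$. The two possible columns differ by $\one$. So for a bad pair, the triangle
inequality shows that one of them has $\phi^\top M_{ij}^{-1}\phi\ge d^2/4$. If more than a fraction $1/64$ of the pairs are bad, one of
the two signs therefore increases $D$ by at least
\[
\tfrac1{128}\ln(1+d^2/4)\ge\tfrac1{128}\ln d .
\]
The adversary chooses that sign. By \eqref{potential}, this happens at most $d/2$ times.

\smallskip
\emph{Step 2: the function $g$.}
After the last phase, a set $V$ of at least $d/2$ coordinates is still free. Fix them with $z_r=s_r/2$, for signs $s_r$ to be chosen, and put
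\[
g(x):=2-\frac4{|V|}\sum_{r\in V}s_rx_r .
\]
Then $g(z)=0$, $g\le6$ on the cube, and $g$ is $1$-Lipschitz. For random signs, Proposition~\ref{probability}(iii) shows that the expected
number of picks with $g(a)<1$ is at most $d|G|e^{-d/64}\le|G|/(4d)$, if $d_0$ is large. Choose signs for which this number is at most
$|G|/(4d)$, and let $G'$ consist of the indices with no such pick.

\smallskip
\emph{Step 3: a good pair gives a step function.}
Let $(i,j)$ be good at time $\tau$, by which we mean at the end of the fixing in Step 1 that follows phase $\tau$. With the matrices
$\Phi=\Phi_{ij}$ and $M=M_{ij}$ of that moment, put $\lambda:=\Phi^\top M^{-1}\one$. Then
\[
\|\lambda\|^2+d^{-6}\|M^{-1}\one\|^2=\one^\top M^{-1}\one\le d^2,\qquad\one-\Phi\lambda=d^{-6}M^{-1}\one .
\]
Thus $\|\lambda\|\le d$ and $\|\one-\Phi\lambda\|\le d^{-2}$. Define $\psi(x):=\sum_r\lambda_r(x_r-z_r)$, summing over the coordinates fixed
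by time $\tau$. This function is $d$-Lipschitz and vanishes at $z$.

For any pick $a$, the coordinates fixed before it contribute at most $\|\lambda\|_1d^{-3}\le d^{-3/2}$ in absolute value to $\psi(a)$. If the
pick belongs to $i$ or $j$ and was made in phases $1,\dots,\tau$, the other coordinates contribute $(\Phi\lambda)_a$. If it was made later, there
are no other coordinates. Hence, for every pick $a$ of $i$ or $j$ in the whole game,
\begin{equation}\label{stepfunction}
|\psi(a)-1|\le\tfrac1d\ \text{ if it was made in phases }1,\dots,\tau,\qquad|\psi(a)|\le\tfrac1d\ \text{ otherwise.}
\end{equation}

\smallskip
\emph{Step 4: a chain through few indices.}
Call $i$ \emph{typical} at time $\tau$ if $(i,j)$ is then bad for at most $|G|/8$ indices $j$. At each time, at most $|G|/8$ indices are not
typical. We choose $i_1,\dots,i_{T+1}\in G'$, and afterwards $j_1,\dots,j_T\in G'$, so that for $1\le\tau\le T$:
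\begin{itemize}
\item $i_\tau$ has no pick in phase $\tau$, and both $i_\tau$ and $i_{\tau+1}$ are typical at time $\tau$;
\item the pairs $(i_\tau,j_\tau)$ and $(i_{\tau+1},j_\tau)$ are good at time $\tau$.
\end{itemize}
For each $i_\tau$, at least half of $G$ is eligible. By averaging, some single index is eligible for at least half of the positions still
unfilled. Repeating this choice fills all positions with at most $1+\log_2(T+1)\le\log_2d$ distinct indices. The same argument then applies to the
$j_\tau$. Let $G''$ be the set of all the indices used. This gives (i).

Let $\psi_\tau$ and $\psi'_\tau$ be the functions of Step 3 at time $\tau$ for the pairs $(i_\tau,j_\tau)$ and $(i_{\tau+1},j_\tau)$, and let
$\psi'_0:=0$. Assign functions to indices as follows:
\begin{align*}
\psi'_{\tau-1}-\psi_\tau+\tfrac2dg&\quad\text{to } i_\tau\quad(1\le\tau\le T),\\
\psi_\tau-\psi'_\tau+\tfrac2dg&\quad\text{to } j_\tau\quad(1\le\tau\le T),\\
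\psi'_T-\tfrac{4T+1}dg&\quad\text{to } i_{T+1}.
\end{align*}
Each function is nonnegative at the picks of its index. For the first two lines this follows from \eqref{stepfunction}, from $g\ge1$, and from the
fact that $i_\tau$ has no pick in phase $\tau$. For the last line, the value is at least $1-(24T+7)/d\ge0$.

The $2T+1\le d/3$ functions are $3d$-Lipschitz, vanish at $z$, and sum to $-g/d$. Let $\ell_i$ be $d$ times the sum of those assigned to $i$. Then (ii)
and (iii) hold.
\end{proof}

We call one play of this game a \emph{stage}. A stage can be played in any cube $\{c+\sigma Ou:u\in[-1,1]^d\}$, where $O$ has orthonormal
columns. We call $\sigma$ the size of the cube. The functions are transferred to the ambient space through $u=O^\top(x-c)/\sigma$, which divides
their Lipschitz constants by $\sigma$. Picks with an index outside $G$ are added to $Y_i$ but are ignored by the stage. We now combine stages in
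two ways. In both propositions, $n$ is larger than a suitable absolute constant, $m\ge16$, and $J$ is a positive integer.

\begin{proposition}\label{many}
If $J\le n/(4\log_2n)$ and $\eps\le n^{-10J}$, then every deterministic method needs at least $2^{-16}Jmn$ calls in the worst case.
\end{proposition}
\begin{proof}
Let $\sigma_j:=n^{-1/2-4(j-1)}$, $Q_1:=[-\sigma_1,\sigma_1]^n$ and $G_1:=\II$. Play stage $j$ in the cube $Q_j$ with the index set $G_j$. At its end,
put $G_{j+1}:=G'$. Consider the affine subspace of the affine hull of $Q_j$ on which all the $\ell_i$, and hence $g$, vanish. Let $Q_{j+1}$ be a cube
of size $\sigma_{j+1}$, centered at $z$, that spans this subspace. By Lemma~\ref{stage}(i) it lies in $K$, and we shrink $K$ to $Q_{j+1}$.

Each stage loses at most $2\log_2n$ dimensions. So all the cubes have dimension at least $n/2$, and $|G_j|\ge(1-1/(2n))^Jm\ge m/2$. Each stage
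therefore takes at least $2^{-16}mn$ picks.

Suppose that the method returns $x$ before stage $J$ ends. Complete the stages, choose $x^*\in Q_{J+1}$ with $\|x-x^*\|\ge\sigma_{J+1}$, and define the
$C_i$ by Lemma~\ref{consistent}. Assume that $x$ is an $\eps$-solution. Let $C_i^j\subseteq Q_j$ be the convex hull of $x^*$ and the picks of $i$ from
stages $j,\dots,J$. We claim that
\begin{equation}\label{induction}
\dist(x,C_i^j)\le\eps_j:=n^{5(j-1)}\eps\qquad\text{for all } i\in G_j .
\end{equation}
This holds for $j=1$. Assume it for $j$, and let $G''$, $g$ and $\ell_i$ come from stage $j$. For $i\in G''$ we have $\ell_i\ge0$ on $C_i^j$, so
\[
g(x)=-\sum_{i\in G''}\ell_i(x)\le|G''|\,n^3\eps_j/\sigma_j .
\]
Let $i\in G_{j+1}$, and let $p$ be the projection of $x$ onto $C_i^j$. Write $p=(1-\omega)p'+\omega a$, where $p'\in C_i^{j+1}$, $\omega\in[0,1]$, and $a$
is a convex combination of the picks of $i$ from stage $j$. If there are none, take $\omega=0$. Since $g(p')=0$ and $g(a)\ge1$,
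\[
\omega\le g(p)\le g(x)+\eps_j/\sigma_j\le n^4\eps_j/\sigma_j .
\]
The diameter of $Q_j$ is at most $2\sqrt n\,\sigma_j$. Hence $\|x-p'\|\le(1+2n^{9/2})\eps_j\le\eps_{j+1}$, which proves \eqref{induction} for $j+1$.

As $C_i^{J+1}=\{x^*\}$, we obtain $\|x-x^*\|\le n^{5J}\eps<\sigma_{J+1}$, a contradiction.
\end{proof}

With at most $n/2$ inclusions, we can reserve one coordinate for each. Then no dimension is lost, and the number of stages is limited only by
the accuracy.

\begin{proposition}\label{few}
Let $k:=\min\{m,\lfloor n/2\rfloor\}$. If $\eps\le n^{-22J}$, then every deterministic method needs at least $2^{-15}Jkn$ calls in the worst case.
\end{proposition}
\begin{proof}
Put $d:=n-k$ and $G:=\{1,\dots,k\}$, and write points as $(w,y)\in\RR^d\times\RR^k$. Stage $j$ is played in the variable $w$, in the axis-parallel
cube $Q_j$ of size $\sigma_j:=n^{-5j}$ centered at $z^{j-1}$. Here $z^0:=0$, and $z^j$ is the point produced by stage $j$. Each stage takes at least
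$2^{-15}kn$ picks.

Since $k/(4d)<1$, every stage has $G'=G$. Put $\ell_i:=0$ for $i\notin G''$, and let $f_{j,i}:=k\ell_i+g$ be formed from the functions of stage $j$.
Then $\sum_{i\in G}f_{j,i}=0$. Moreover, $f_{j,i}$ vanishes at $z^j$, is $(n^4/\sigma_j)$-Lipschitz, and is at least $1$ at the picks of $i$ from stage
$j$. Define
\[
\Lambda_{j,i}(w,y):=y_i+\sum_{l<j}\sigma_l^2f_{l,i}(w).
\]
These functions are $2$-Lipschitz, and $\sum_i\Lambda_{j,i}(w,y)=\sum_iy_i$. During stage $j$, the adversary's set in $\RR^n$ is
\[
K:=\Big\{(w,y):\ w\text{ is in the current box},\ \ \sum_iy_i=0,\ \ |\Lambda_{j,i}(w,y)|\le\sigma_j^2/4\text{ for all } i\in G\Big\}.
\]
It is nonempty, compact and convex, and initially lies in $B[0,1]$. It also shrinks from one stage to the next. Indeed, $Q_{j+1}$ lies in the last box of
stage $j$, and $|f_{j,i}|\le n^{-1/2}$ on $Q_{j+1}$. So on the new set,
$|\Lambda_{j,i}|\le\sigma_{j+1}^2/4+n^{-1/2}\sigma_j^2\le\sigma_j^2/4$.

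Suppose that the method returns $x$ before stage $J$ ends. Complete the stages and put $\Lambda_i:=\Lambda_{J+1,i}$. Choose $x^*=(w^*,y^*)$ with
$w^*\in Q_{J+1}$, with $\Lambda_i(x^*)=0$ for all $i\in G$, and with $\|x-x^*\|\ge\sigma_{J+1}$. This point belongs to $K$. Define the $C_i$ by
Lemma~\ref{consistent}.

Let $a=(w,y)$ be a pick of $i\in G$ from stage $j$. For $l>j$, both $w$ and $z^l$ lie in $Q_j$, so $|f_{l,i}(w)|\le2n^{9/2}\sigma_j/\sigma_l$. Therefore
\begin{equation}\label{positive}
\Lambda_i(a)\ge-\frac{\sigma_j^2}4+\sigma_j^2-2n^{9/2}\sigma_j\sum_{l>j}\sigma_l\ge\frac{\sigma_j^2}2\ge\frac{\sigma_J^2}2 .
\end{equation}
In particular, $\Lambda_i\ge0$ on $C_i$.

Assume that $x$ is an $\eps$-solution, and let $p:=P_{C_1}(x)$. Then $\dist(p,C_i)\le2\eps$, so $\Lambda_i(p)\ge-4\eps$ for all $i\in G$. Since
$\sum_i\Lambda_i(p)=0$, we get $\Lambda_1(p)\le4k\eps$. Write $p$ as a convex combination of $x^*$ and points of $Y_1$. By \eqref{positive}, the total weight on
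$Y_1$ is at most $8k\eps/\sigma_J^2$. Hence
\[
\|x-x^*\|\le\eps+16k\eps/\sigma_J^2\le9n^{10J+1}\eps<\sigma_{J+1},
\]
a contradiction.
\end{proof}

Our second main result follows.

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $m\ge16$ and $\eps\le n^{-22}$, with $L=\ln(2/\eps)$. Every
deterministic method that finds an $\eps$-solution of \eqref{problem} makes, in the worst case, at least
\[
c\,\frac{n\,\min\{m,n,L\}\,\max\{m,L\}}{\ln n}
\]
calls. This holds even if $A_i=0$ and the $B_i$ are normal cones of polytopes in $B[0,1]$ with a common point.
\end{theorem}
\begin{proof}
If $m\ge L$, apply Proposition~\ref{many} with
\[
J=\Big\lfloor\min\Big\{\frac n{4\log_2n},\frac{\ln(1/\eps)}{10\ln n}\Big\}\Big\rfloor .
\]
If $m<L$, apply Proposition~\ref{few} with $J=\lfloor\ln(1/\eps)/(22\ln n)\rfloor$. In both cases $J\ge1$, so rounding loses at most a factor $2$.
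\end{proof}

\begin{remark}\label{random}
The theorem fails for randomized methods, by Clarkson's argument \cite{Clarkson}. Let $\Delta:=\lfloor22nL\rfloor$. For a fixed instance, the centroid of $K$ in
$\Batch$ is determined by the list of indices that have produced cuts. So there are at most $(m+1)^\Delta$ possible centroids. Let $S$ consist of $h$ independent
uniform indices. With probability at least $9/10$, every possible centroid accepted by all of $S$ is rejected by only $O(m\Delta\ln(m+1)/h)$ indices.

Starting from $W=\emptyset$, repeat the following $n+2$ times: compute $\Batch(S\cup W)$, test all the indices at this point, record the acceptances, and add the
rejecting indices to $W$. Each index rejects at most one of these points, so their Radon point is an $\eps$-solution. With
$h=\lceil\sqrt{mn\Delta\ln(m+1)}\,\rceil$, the number of calls on the event above is $O(mn+n^2L^{3/2}\sqrt{m\ln(m+1)})$. For large $m$, randomization therefore saves
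a factor $\Omega(\min\{n,L\}/\ln n)$.
\end{remark}

\section{Conclusions}

For a large system of monotone inclusions in $\RR^n$ and high accuracy, a deterministic method needs $n\min\{n,L\}$ calls per inclusion, and this many suffice, up to
logarithmic factors. Sweeping through the system for every cut is thus essentially optimal up to about $n$ digits, and is wasteful beyond that. For a fixed system
size and $\eps\to0$, each further digit costs $n\min\{m,n\}$ calls, up to a factor $\ln n$.

Two questions are not settled here. First, when $m$ and $L$ both exceed $n$ and neither is much larger than the other, our bounds still differ by more than
logarithmic factors. We conjecture that $n^2(m+L)$ is the right order there too. Second, we count only calls. The schedule is obtained by a probabilistic existence
proof, and we do not claim a polynomial running time for Algorithm A.

\begin{thebibliography}{99}
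\small
\bibitem{BB} H.H. Bauschke and J.M. Borwein. On projection algorithms for solving convex feasibility problems. \emph{SIAM Rev.} 38 (1996).
\bibitem{BC} H.H. Bauschke and P.L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{CAD} X. Cai, A. Alacaoglu and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. arXiv:2310.02987.
\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.
\bibitem{CGRS} Y. Censor, A. Gibali, S. Reich and S. Sabach. Common solutions to variational inequalities. \emph{Set-Valued Var. Anal.} 20 (2012).
\bibitem{CM} B. Chazelle and J. Matou\v sek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms} 21 (1996).
\bibitem{Clarkson} K.L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42 (1995).
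\bibitem{CLMMPS} M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{Proc. ITCS}, 2015.
\bibitem{CP} M.B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. \emph{Proc. STOC}, 2015.
\bibitem{DM} R. D\'iaz Mill\'an. A hybrid method for solving systems of operator inclusion problems. arXiv preprint, April 2016.
\bibitem{GGKRS} F. Gao, L.J. Guibas, D.G. Kirkpatrick, W.T. Laaser and J. Saxe. Finding extrema with unary predicates. \emph{Algorithmica} 9 (1993).
\bibitem{GP} J.E. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\RR^d$. \emph{Discrete Comput. Geom.} 1 (1986).
\bibitem{Gru} B. Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10 (1960).
\bibitem{HLO} S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields} 185 (2023).
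\bibitem{JLSW} H. Jiang, Y.T. Lee, Z. Song and S.C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. arXiv:2004.04250.
\bibitem{LW} T.L. Lai and C.Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10 (1982).
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LSW} Y.T. Lee, A. Sidford and S.C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. arXiv:1508.04874.
\bibitem{LSZZZ} S.C. Liu, Z. Song, H. Zhang, L. Zhang and T. Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.
\bibitem{Mat} J. Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
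\bibitem{NOR} A. Nemirovski, S. Onn and U.G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.} 35 (2010).
\bibitem{NY} A.S. Nemirovsky and D.B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Sch} L.J. Schulman. Coding for interactive communication. \emph{IEEE Trans. Inform. Theory} 42 (1996).
\bibitem{Tal} M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108 (1990).
\bibitem{Tseng} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.} 38 (2000).
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{Proc. NeurIPS}, 2016.
\bibitem{Zhou} Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.
\end{thebibliography}

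\noindent{\small\emph{Correction.} The fourth author of \cite{GGKRS} is W.T. Laaser, as listed above, and not Ramshaw as written in the Introduction.}

\end{document}
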